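# ON THE NUMBER OF UNKNOWNS NEEDED TO RECOGNIZE OPTIMAL POLICIES IN DISCRETE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Veinott [15] showed how to find a 1-optimal (or bias optimal) policy in a Markovian decision problem with $S$ states and finitely many actions. Howard's method [6] evaluates a policy by two $S$-vectors $x$ and $y$, and may stop at a policy that is not 1-optimal [2]. Veinott's remedy is a third vector $z$ and a third inequality. He noted that the resulting policy need not be optimal on a whole interval of discount factors. Miller and Veinott [10] and Veinott [16] reached such policies, now called Blackwell optimal, by adding further vectors. Their nested equations remain the standard optimality conditions ([12], Chapter 10).

Examples show that these particular equations fail when the last one is dropped. They leave open whether some other evaluation, with some other test, could manage with fewer numbers. The purpose of this paper is to determine exactly how many numbers are needed in the worst case. We allow arbitrary semialgebraic conditions and any finite amount of discrete side information, and we obtain the following results.

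First, suppose there is one condition for each state, involving the data of that state and all the unknowns, and that each state has at least two actions. Then the least number of unknowns is exactly $S$ for maximal average return ($S\ge2$), exactly $2S$ for 1-optimality ($S\ge3$), and exactly $S(S-1)$ for Blackwell optimality. These are instances of the single formula $S\min(k,S-1)$, which holds for optimality of every order $k$ at every discount factor $0<\beta\le1$ (Theorem 1).

Second, suppose the evaluation may use all the data of the current policy, but each alternative action is tested only against the numbers attached to its own state and its possible successors. This is the form of Veinott's algorithm. With at least three states and three actions per state, the least number for 1-optimality is exactly $3S-1$ (Theorem 2). Thus just one of Veinott's $3S$ numbers can be spared, namely an additive constant in $z$.

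Third, suppose the conditions are completely arbitrary, each state sees only its own label and those of its successors, and we count binary digits. Then three numbers per state are still asymptotically necessary for 1-optimality, even in deterministic problems with integer incomes (Theorem 3).

The closest earlier work bounds how far the classical sequence of equations must be continued [16], [9], [1]. Other lower bounds concern iterations [5] or identification from noisy observations [3]. I know of no earlier lower bound that covers all choices of the unknowns. The method of exchanging data between two problems and then comparing dimensions is due to Hurwicz [7] and Mount and Reiter [11], who used it for the price mechanism. The setting of Theorem 3 is a directed version of the proof labeling schemes of Korman, Kutten, and Peleg [8]. Our bounds concern the size of optimality conditions and say nothing about running time.

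**2. Review and extension of Veinott's results.** Fix states $1,\dots,S$, where $S\ge2$, and finite action sets $A_s$. The *data* of an action are its income $r$ and its row vector $q$ of transition probabilities. A *problem* assigns data to every action. For $f\in F=\prod_sA_s$, let $r(f)$ and $Q(f)$ be the income vector and transition matrix of the stationary policy $f$. Let $\mathbf 1$ be the column of ones and $e_s$ the $s$th unit column.

Fix $0<\beta\le1$ and put $\sigma=(1-\beta)/\beta$. Discount factors just below $\beta$ have the form $1/(1+\rho)$, where $\rho=\sigma+t$ and $t>0$ is small. Put

$$v(f)=[(1+\rho)I-Q(f)]^{-1}r(f),\qquad P(f)=\rho[(1+\rho)I-Q(f)]^{-1}.$$

Up to a positive scalar factor, $v(f)$ is the discounted return. The matrix $P(f)=\sum_{n\ge0}\rho(1+\rho)^{-n-1}Q(f)^n$ is Markov and rational in $t$, so it is regular at $t=0$. Call its value there $P_0(f)$. When $\beta=1$ this is the Cesàro limit $Q^*(f)$.

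Let $R(f)$ be the set of recurrent states of $Q(f)$ if $\beta=1$, and the set of all states if $\beta<1$. Then $P_0(f)_{ss}>0$ for $s\in R(f)$, and the columns of $P(f)$ outside $R(f)$ are $O(t)$.

All comparisons of functions of $t$ are for small $t>0$. We write $\varphi\le O(t^j)$ if $\varphi$ is at most a constant times $t^j$. For a Laurent series this means that the first nonzero coefficient of order less than $j$, if there is one, is negative. The symbol $O(t^\infty)$ means zero. Superscripts on vectors are indices.

By Theorem 2 of [15] there is a policy whose return $v^*$ satisfies $v^*\ge v(g)$ for all $g\in F$. For $k=1,2,\dots,\infty$ let

$$F_k=\{f\in F:\ \rho[v^*-v(f)]=O(t^k)\}.$$

When $\beta=1$, the set $F_1$ is Veinott's $F'$, the policies with maximal average return, and $F_2$ is his $F''$, the 1-optimal policies. In general $F_k$ then consists of the $(k-2)$-discount optimal policies of [16]. When $\beta<1$, $F_1$ consists of the $\beta$-optimal policies. In both cases $F_\infty$ consists of the policies that are optimal on an interval to the left of $\beta$.

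For a vector $u$ of rational functions of $t$ and an action $a\in A_s$ with data $(r,q)$, put

$$\psi(s,a;u)=r+qu-(1+\rho)u_s .$$

Let $\psi(g;u)$ have components $\psi(s,g(s);u)$. The definitions give the familiar identity

$$\rho[v(g)-u]=P(g)\psi(g;u).\tag{1}$$

When $\beta=1$ we have $v(f)=x(f)t^{-1}+y(f)+z(f)t+O(t^2)$. Veinott's stopping rule, that $G(f)\cup H(f)$ be empty, says that $\psi(s,a;v(f))\le O(t^2)$ for all $s$ and $a$.

A *system* is a finite list of *cases*. Each case names a policy, has a vector $m\in\mathbb R^d$ of unknowns, and imposes conditions on $m$ and the data. The conditions are semialgebraic, that is, finite Boolean combinations of polynomial inequalities with real coefficients. The *size* of the system is the largest $d$ that occurs.

A *solution* for a problem is a case together with an $m$ satisfying its conditions. The system is *valid for* $F_k$ if every problem has a solution and every solution names a policy in $F_k$. It is *separated* if each case has one condition for each state, involving only $m$ and the data of the actions in that state.

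Some restriction of this kind is necessary, since "$f\in F_k$" is itself a semialgebraic condition on all the data. Auxiliary unknowns that occur in only one condition can be eliminated and so cost nothing. For $\beta=1$ and finite $k$, the classical nested equations form a valid separated system of size $(k+1)S$.

We first reduce this size. The next lemma is known in substance. The idea that the last equation matters only at recurrent states may be found in Denardo [4] and Schweitzer and Federgruen [13].

LEMMA 1. *We have $\psi(s,a;v^*)\le0$ for all $s,a$. Moreover, $f\in F_k$ if and only if $\psi(s,f(s);v^*)$ is $O(t^k)$ for $s\in R(f)$ and $O(t^{k-1})$ for all other $s$.*

PROOF. For the first assertion, take an element of $F_\infty$, change its action at $s$ to $a$, and apply (1) with $u=v^*$. The "if" part follows from (1), because the columns of $P(f)$ outside $R(f)$ are $O(t)$.

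Conversely, let $f\in F_k$. No cancellation occurs in $P(f)\psi(f;v^*)$, so $P(f)_{ss}\psi(s,f(s);v^*)=O(t^k)$. Now $P(f)_{ss}\ge\rho/(1+\rho)$ for every $s$, and $P_0(f)_{ss}>0$ on $R(f)$. This gives the stated orders. ∎

LEMMA 2. *For finite $k$ there is a separated system of size $kS$ that is valid for $F_k$. Every element of $F_k$ is named by some solution.*

PROOF. A case specifies $f$ and the positions of the zeros of $Q(f)$, and hence $R(f)$.

If $\beta<1$, the unknowns are the coefficients of $u=\sum_{j=0}^{k-1}u^jt^j$, and we call every action *internal*.

If $\beta=1$, the case also specifies a partition of the states into blocks, and $u=\sum_{j=-1}^{k-1}u^jt^j$. We take $u^{-1}$ constant on each block, and require distinct values on distinct blocks. We take $u^{k-1}$ equal to zero at the first state of each block. Together these two vectors contain $S$ unknowns, so there are $kS$ in all. An action in state $s$ is *internal* if it cannot leave the block of $s$.

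The condition for state $s$ requires that $f(s)$ have the specified zeros, and that

(a) $\psi(s,a;u)\le O(t^{k-1})$ for every $a$, and $\psi(s,a;u)\le O(t^k)$ for internal $a$;

(b) $\psi(s,f(s);u)=O(t^{k-1})$, and $\psi(s,f(s);u)=O(t^k)$ if $s\in R(f)$.

Suppose these conditions hold, and let $g\in F$. We claim that $g(s)$ is internal for $s\in R(g)$. Only $\beta=1$ needs comment. In that case (a) gives $Q(g)u^{-1}\le u^{-1}$. The states of a recurrent class at which $u^{-1}$ is least therefore form a closed set. Hence $u^{-1}$ is constant on the class, which proves the claim. Now (1) gives

$$\rho[v(g)-u]\le O(t^k),\qquad \rho[v(f)-u]=O(t^k),$$

so $f\in F_k$.

Conversely, let $f\in F_k$. Obtain $u$ from $v^*$ by deleting the terms of order $k$ and higher. If $\beta=1$, take the level sets of $u^{-1}$ as blocks and subtract the required constant from $u^{k-1}$ on each block. These changes alter $\psi$ by $O(t^k)$ for internal actions and by $O(t^{k-1})$ for the others. Thus (a) holds by Lemma 1. The claim above then shows that $f$ is internal on $R(f)$, so (b) also follows from Lemma 1. ∎

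For large $k$ we can do better, because a tie that lasts long enough is decided by the immediate incomes. The polynomial $\chi\psi$ in the next proof is, up to scaling, the reduced comparison polynomial of Allamigeon, Gaubert, Grand-Clément, and Katz [1].

Put $N=S-1$. For $h\in F$, let $\nu=0$ if $\beta<1$, and let $\nu+1$ be the number of recurrent classes of $Q(h)$ if $\beta=1$.

LEMMA 3. *Let $a$ and $h(s)$ have data $(r,q)$ and $(r',q')$. If $\psi(s,a;v(h))=O(t^{N-\nu})$, then $\psi(s,a;v(h))$ has the same sign and the same order at $t=0$ as $(r-r')t^{N-\nu}$. In particular, it vanishes identically if $r=r'$.*

PROOF. Let $\chi(t)=\rho^{-1}\det[(1+\rho)I-Q(h)]$. This is the determinant of the map induced by $(1+\rho)I-Q(h)$ on $\mathbb R^S/\mathbb R\mathbf 1$. It is monic of degree $N$, is positive for $t>0$, and vanishes to order exactly $\nu$ at $0$. Since $\psi(s,h(s);v(h))=0$,

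$$\psi(s,a;v(h))=r-r'+(q-q')v(h).\tag{2}$$

As $(q-q')\mathbf 1=0$, Cramer's rule in the quotient space shows that $\chi\cdot(q-q')v(h)$ is a polynomial of degree less than $N$. By hypothesis $\chi\psi=O(t^N)$. Hence $\chi\psi=(r-r')t^N$. ∎

EXAMPLE 1. *A tie decided by incomes.* Let $\beta=1$ and $S=2$, with state 2 absorbing and yielding nothing. In state 1, action $a$ yields 2 and leaves, while $h(1)$ yields 1 and leaves with probability $\frac12$ (cf. [2]). Both policies are 1-optimal. Here $\psi(1,a;v(h))=t/(t+\frac12)$, so the action with the larger income is Blackwell optimal.

LEMMA 4. *For every $k\le\infty$ there is a separated system of size $S(S-1)$ that is valid for $F_k$. Every element of $F_k$ is named by some solution.*

PROOF. A case specifies $f$, a second policy $h$, and the zeros of $Q(f)$ and $Q(h)$, which each state checks in its own rows. Thus the case determines $\nu$. Take a partition and unknowns $u$ as in Lemma 2, with $N$ in place of $k$. Require condition (b) of that lemma with $h,N$ in place of $f,k$. If $\nu=0$, require also that $\psi(s,h(s);u)=O(t^N)$ at every state.

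For any two probability rows $q,q'$, these requirements imply

$$(q-q')[v(h)-u]=O(t^{N-\nu}).\tag{3}$$

Indeed, (1) gives $\rho[v(h)-u]=O(t^N)$, which suffices if $\beta<1$ or $\nu\ge1$. If $\beta=1$ and $\nu=0$, then

$$v(h)-u=t^{-1}Q^*(h)\psi(h;u)+O(t^N),$$

and (3) follows because $Q^*(h)$ has identical rows.

By (2) and (3), the function $\varphi=r-r'+(q-q')u$ differs from $\psi(s,a;v(h))$ by $O(t^{N-\nu})$. If $\varphi$ is not $O(t^{N-\nu})$, it gives the sign and order of $\psi(s,a;v(h))$. Otherwise Lemma 3 gives them. In either event they are determined by $u$ and the data of state $s$.

We may therefore require that all these signs be nonpositive, which by (1) forces $v(h)=v^*$. We require further that the orders for the actions $f(s)$ be as in Lemma 1. Then $f\in F_k$.

Conversely, given $f\in F_k$, choose $h\in F_\infty$ and construct $u$ from $v^*$ as in Lemma 2. If $\beta=1$ and $\nu=0$, the optimal gain is constant. There is then one block and every action is internal, as is always so for $\beta<1$. Hence all the requirements hold. ∎

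**3. The least size of a separated system.** In this section we construct a family of problems with $kS$ parameters, no two of which can share a solution. Assume that $1\le k\le S-1$ and that each state has two actions, 1 and 2.

Let $Z$ be the space of columns whose components sum to zero. We shall use the following observation twice. Suppose that $b\in Z$, $\gamma\ge0$, $(b,\gamma)\ne0$, and that $b_s$ is a largest component of $b$. Then for every positive probability row $q$,

$$(1+\sigma)b_s-qb+\gamma>0.\tag{4}$$

This holds because $b_s\ge0$, and $b_s>qb$ unless $b=0$.

For $\theta=(w^0,\dots,w^{k-1};\gamma_0,\dots,\gamma_{k-1})$ in the $kS$-dimensional space $Z^k\times\mathbb R^k$, put

$$u(\theta)=\sum_{j=0}^{k-1}(w^j+\rho^{-1}\gamma_j\mathbf 1)t^j .$$

An action in state $s$ with data $(r,q)$ has

$$\psi(s,a;u(\theta))=r+\sum_{j=0}^{k-1}[qw^j-(1+\sigma+t)w^j_s-\gamma_j]t^j.\tag{5}$$

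This is $O(t^k)$ exactly when

$$r=(1+\sigma)w^0_s-qw^0+\gamma_0,\tag{6}$$

$$qw^j=(1+\sigma)w^j_s+w^{j-1}_s+\gamma_j,\qquad 1\le j<k.\tag{7}$$

Given a family of problems, a *hybrid* is a problem in which each state takes all its data from some member of the family.

LEMMA 5. *There are an open ball $\Theta\subset Z^k\times\mathbb R^k$ and problems $M(\theta)$, $\theta\in\Theta$, whose data are continuous rational functions of $\theta$, with the following properties.*

(a) *All transition probabilities are positive, and every action of $M(\theta)$ has $\psi(s,a;u(\theta))=O(t^k)$.*

(b) *For every $f$ and $s$ there is a $g$ with $g(s)=f(s)$ such that $P_0(g)_{ss}-P_0(f)_{ss}$ is nonzero and has the same sign in all hybrids.*

(c) *If $k\ge2$, then $w^0_s+\gamma_1>0$ for $s<S$.*

PROOF. We begin with the center $\theta^\circ$ of the ball. Let

$$p=(1,2,\dots,S-1,-S(S-1)/2)^{\mathsf T}\in Z.$$

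Let $L$ be the space of columns $(\pi(p_1),\dots,\pi(p_S))^{\mathsf T}$, where $\pi$ is a polynomial of degree less than $k$. It has dimension $k$ and contains $\mathbf 1$. It contains no $e_s$, since a nonzero $\pi$ cannot have $S-1$ roots. Put $L_0=L\cap Z$.

If $k=1$, let $T=0$. Otherwise choose a basis of $L_0$ beginning with $p$. Let the matrix $T$ carry each basis vector to the next and the last to zero, and let it vanish on the orthogonal complement of $L_0$. For small $\epsilon>0$,

$$Q=S^{-1}\mathbf 1\mathbf 1^{\mathsf T}+\epsilon T$$

is a positive Markov matrix, and $QL\subset L$.

Let $C$ be the restriction of $Q-(1+\sigma)I$ to $L_0$, where it equals $\epsilon T-(1+\sigma)I$. It is invertible, and if $k\ge2$ the vectors $p,Cp,\dots,C^{k-2}p$ span $L_0$. Define $\theta^\circ$ by $\gamma_j=0$ for all $j$, $w^0=p$, and $w^j=C^{-j}p$ for $1\le j<k$. Then $w^1,\dots,w^{k-1}$ form a basis of $L_0$, and the $s$th row $Q_s$ of $Q$ satisfies (7).

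For a positive Markov matrix $Q'$ and a state $s$, consider the equation

$$[(1+\sigma)I-Q']b+\gamma\mathbf 1=e_s,\qquad (b,\gamma)\in Z\times\mathbb R.\tag{8}$$

By (4), applied to $(b,\gamma)$ or its negative, the homogeneous equation has only the zero solution. Hence (8) has a unique solution, and its first component $b(s,Q')$ is continuous in $Q'$. Moreover $b(s,Q)\notin L$, since otherwise $e_s\in L$.

Choose a row $\delta$ that annihilates $L$ but none of the $S$ vectors $b(s,Q)$. Give the two actions in state $s$ the rows $Q_s$ and $Q_s+\epsilon'\delta$, with incomes given by (6). Both rows satisfy (7). Take $\epsilon'>0$ so small that the rows are positive and $\delta b(s,Q(f))\ne0$ for all $s$ and $f$. This defines $M(\theta^\circ)$.

Given $f$ and $s$, let $g$ differ from $f$ in exactly one state $s'\ne s$. Let $(b,\gamma)$ solve (8) for $Q(f)$. Then

$$[(1+\sigma)I-Q(g)]b+\gamma\mathbf 1=e_s\pm\epsilon'(\delta b)e_{s'}.$$

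Premultiply this equation by $P_0(g)$ and (8) by $P_0(f)$. Since $P_0(g)[(1+\sigma)I-Q(g)]=\sigma I$, and likewise for $f$, we get

$$P_0(f)e_s=\sigma b+\gamma\mathbf 1=P_0(g)e_s\pm\epsilon'(\delta b)P_0(g)e_{s'}.$$

All entries of $P_0(g)$ are positive, so $P_0(g)_{ss}\ne P_0(f)_{ss}$. The first equality, which holds for any positive Markov matrix, also shows that $P_0$ is continuous on such matrices.

For $\theta$ near $\theta^\circ$, add to each transition row the transpose of the unique vector in $L_0$ that restores (7). The linear equations for this vector are nonsingular at $\theta^\circ$, and hence nearby. Define the incomes by (6). Properties (a)–(c) now hold on a small ball by continuity. ∎

LEMMA 6. *Let $\theta\ne\theta'$ lie in $\Theta$. After interchanging them if necessary, there are a state $s$ and an integer $0\le j<k$ with the following properties.*

(a) *Each action of $M(\theta')$ at $s$ has $\psi(s,a;u(\theta))=\lambda t^j+O(t^{j+1})$ for some $\lambda>0$.*

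(b) *Each action of $M(\theta)$ at $s$ has $\psi(s,a;u(\theta'))=\lambda't^j+O(t^{j+1})$ for some $\lambda'<0$.*

PROOF. Let $j$ be the first index at which the $(w^j,\gamma_j)$ component of $\theta'-\theta$ is nonzero, and call that component $(b,\gamma)$. Interchange so that $\gamma\ge0$, and let $s$ maximize $b_s$. By (5), for any data $(r,q)$,

$$\psi(s,a;u(\theta))-\psi(s,a;u(\theta'))=[(1+\sigma)b_s-qb+\gamma]t^j+O(t^{j+1}).$$

Apply (4) and Lemma 5(a). ∎

LEMMA 7. *In a separated system valid for $F_k$, the problems $M(\theta)$ and $M(\theta')$ have no common solution when $\theta\ne\theta'$.*

PROOF. Suppose a common solution names $f$. Choose $s$ and $j$ by Lemma 6, and $g$ by Lemma 5(b). Exchange the data of state $s$ between the two problems. Because the system is separated, the solution serves for both resulting hybrids. Thus $f\in F_k$ in both.

Consider the hybrid that agrees with $M(\theta)$ outside $s$. Since $g(s)=f(s)$, both $\psi(f;u(\theta))$ and $\psi(g;u(\theta))$ equal $\lambda t^je_s+O(t^{j+1})$, with the same $\lambda>0$. By (1),

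$$\rho[v(g)-v(f)]_s=\lambda\,[P_0(g)_{ss}-P_0(f)_{ss}]\,t^j+O(t^{j+1}).$$

In the other hybrid the same formula holds with $\lambda'<0$ in place of $\lambda$. The bracket is nonzero and has the same sign in both. Hence in one hybrid the coefficient of $t^j$ is positive. As $j<k$, this contradicts $f\in F_k$. ∎

We use the following standard facts ([14], Chapters 4, 6, and 7).

(A) A semialgebraic family of nonempty sets has a semialgebraic selection.

(B) If finitely many semialgebraic sets cover a nonempty open set, one of them has an interior point. A subset of $\mathbb R^D$ with an interior point admits no semialgebraic injection into $\mathbb R^d$ for $d<D$.

(C) Let $U$ be a nonempty open semialgebraic set. Partition $U\times(0,1)$ into finitely many semialgebraic parts, each carrying a semialgebraic map. Then some part contains a set $\{(\theta,\eta):\theta\in U',\ 0<\eta<\xi(\theta)\}$ on which its map is $C^1$. Here $U'$ is nonempty and open, and $\xi$ is positive and continuous. This is a consequence of $C^1$ cell decomposition.

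The first main result follows.

THEOREM 1. *Let $0<\beta\le1$, $1\le k\le\infty$, and $S\ge2$. Suppose every state has at least two actions. The least size of a separated system valid for $F_k$ is*

$$S\min(k,S-1).$$

*The lower bound holds even if validity is required only for problems whose transition probabilities are all positive.*

PROOF. Lemmas 2 and 4 give the upper bound. For the lower bound we may assume $k\le S-1$, since $F_k\subset F_{S-1}$ for larger $k$. Let any actions beyond the second duplicate action 2.

By (A) and (B), some one case has a semialgebraic choice of solution $m(\theta)$ for $M(\theta)$ on a set with an interior point. By Lemma 7 this map is injective. By (B), $m$ has at least $kS$ components. ∎

Semialgebraicity enters the lower bound only in this last step. It would suffice that some case have a continuous choice of solutions on a nonempty open subset of $\Theta$, since invariance of domain could then replace (B).

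Taking $k=\infty$ shows that certifying optimality on an interval to the left of $\beta$, as in Theorem 2 of [15], takes $S(S-1)$ unknowns for every $0<\beta\le1$. Thus no fixed number of additional vectors will do. By comparison, listing all the data of a policy takes $S^2$ numbers.

**4. The least size of a policy improvement test.** Let $\beta=1$ from now on. In Lemma 2 a single gain is shared by a whole block of states, whereas Veinott attaches a gain to each state. We now show that in his form of test this repetition cannot be avoided.

An *improvement test* is a system in which each case, naming a policy $f$, has the following form.

(i) The unknowns are divided as $m=(m_0,m_1,\dots,m_S)$. Those in $m_s$ are attached to state $s$, and those in $m_0$ are *common*. Any of these parts may be empty.

(ii) There is an evaluation condition on $m$, $r(f)$, and $Q(f)$.

(iii) For each $s$ and each $a\ne f(s)$ there is a condition on $m$ and the data $(r,q)$ of $a$. For given $(r,q)$, its truth depends only on $m_0$, $m_s$, and those $m_{s'}$ with $q_{s'}>0$.

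An improvement test need not be separated, because (ii) may involve any semialgebraic computation with the whole of the current policy. Veinott's stopping rule is an improvement test of size $3S$ with no common unknowns. Its evaluation condition consists of equations (2), (3), and (12) of [15].

THEOREM 2. *Let $\beta=1$ and $2\le k\le S-1$. Suppose every state has at least three actions.*

(a) *The least size of an improvement test that is valid for $F_k$ and has no common unknowns is $(k+1)S-1$.*

(b) *If at most $c$ unknowns are common, then for every integer $1\le K\le S/(k+1)$, an improvement test valid for $F_k$ has size at least*

$$kS+(K-c)(\lfloor S/K\rfloor-2).$$

*In particular, for fixed $k$ and $c=o(S)$, its size is at least $(k+1-o(1))S$.*

PROOF. For the upper bound in (a), attach to each state its coefficients in $u=\sum_{j=-1}^{k-1}u^jt^j$, omitting $u_1^{k-1}$, which is set to zero. Require $\psi(f;u)=O(t^k)$, and $\psi(s,a;u)\le O(t^k)$ for the other actions. By (1) these conditions imply $f\in F_k$. They are met by taking $f\in F_\infty$, truncating $v^*$, and subtracting a multiple of $t^{k-1}\mathbf 1$, which changes $\psi$ only by $O(t^k)$.

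For the lower bounds, divide the states into $K$ groups, each of size at least $\lfloor S/K\rfloor\ge k+1$. On each group place a separate copy of the family in Lemma 5, for that number of states. Concatenate the parameters and the vectors $u$. The resulting $\theta$ ranges over an open semialgebraic set of dimension $kS$. Let $x_i$ be the parameter $\gamma_0$ of group $i$.

Let action 3 in each state remain in that state. In group $i$ give it income $x_i$, except in the last state of the group, where its income is $x_i-\eta$ with $0<\eta<1$. Let further actions duplicate action 2. Call this problem $M(\theta,\eta)$. An action 3 with income $r$ has

$$\psi(s,3;u(\theta))=(r-x_i)-(w^0_s+\gamma_1)t+O(t^2).$$

By Lemma 5(c), its leading term is negative and of order less than $k$. Thus (1) gives $\rho[v(g)-u(\theta)]\le O(t^k)$ for every $g$, and the left side is $O(t^k)$ if $g$ avoids action 3. If $g(s)=3$, its $s$th component is $\psi(s,3;u(\theta))$. Hence $F_k$ consists exactly of the policies avoiding action 3, and their gain on group $i$ is $x_i$.

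We first show that *a solution determines $\theta$*. Suppose one solution, naming $f$, serves for both $M(\theta,\eta)$ and $M(\theta',\eta')$, where $\theta\ne\theta'$. Apply Lemma 6 in a group where the parameters differ, and choose $a\in\{1,2\}$ with $a\ne f(s)$. In $M(\theta,\eta)$, replace the data of this one action by its data in $M(\theta',\eta')$. All the conditions still hold.

Let $g$ be $f$ with $a$ used at $s$. The group is a recurrent class of $g$, so by (1),

$$\rho[v(g)-v(f)]_s=\lambda P_0(g)_{ss}t^j+O(t^{j+1}),$$

with positive leading coefficient and $j<k$. This contradicts validity.

Next, fix a case whose policy avoids action 3. Let $\tau_s$ be the supremum of the incomes $r$ for which the data $(r,e_s^{\mathsf T})$ pass the condition for action 3 at $s$. By (iii), $\tau_s$ is a function of $(m_0,m_s)$. At a solution for $M(\theta,\eta)$ we have $\tau_s\le x_i$ on group $i$. Otherwise we could substitute a larger income, keep the solution, and destroy the optimality of the gain of $f$. Since the actual income passes,

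$$\tau_s=x_i\ \text{ if } s \text{ is not last in group } i,\qquad x_i-\eta\le\tau_s\le x_i\ \text{ if it is last}.\tag{9}$$

By (A) and (C), there is a set $\Omega=\{\theta\in U',\ 0<\eta<\xi(\theta)\}$ on which one case has a $C^1$ choice of solution $m(\theta,\eta)\in\mathbb R^d$. On a dense open subset of $\Omega$, the maps $m$ and $(m_0,m_s)$ all have locally constant rank. At a point of this subset, let $W_s$ be the span of the differentials of the components of $m_s$, and let $W=W_0+\dots+W_S$.

By the constant rank theorem, a $C^1$ function that is constant on the fibers of one of these maps has its differential in the span of that map's differentials. Therefore $W$ contains the differentials of all $kS$ coordinates of $\theta$. Also, by (9), $dx_i\in W_0+W_s$ for every $s$ in group $i$ except possibly the last.

Let $X$ be the span of $dx_1,\dots,dx_K$. Choose a set $J$ of groups whose $dx_i$ form a basis of $(W_0+X)/W_0$. Then $|J|\ge K-c$. If $s$ belongs to a group in $J$ and is not last, the image of $W_s$ modulo $W_0+X$ has dimension at most $\dim W_s-1$. Consequently

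$$kS\le\dim W\le\sum_{s=0}^S\dim W_s+|J|-|J|(\lfloor S/K\rfloor-1)\le d-|J|(\lfloor S/K\rfloor-2).\tag{10}$$

This proves the inequality in (b). The asymptotic statement follows on taking $K=\lceil\sqrt{(c+1)S}\,\rceil$.

For (a), take $c=0$ and $K=1$, and suppose $d\le(k+1)S-2$. Then (10) forces $\dim W=kS$, so $W$ is spanned by the differentials of the coordinates of $\theta$. Thus $\partial m/\partial\eta=0$ on a dense subset of $\Omega$, and hence on $\Omega$. So $m$ does not depend on $\eta$.

Letting $\eta\downarrow0$ in (9) now gives $\tau_s=x_1$ in the last state as well. Hence $dx_1$ lies in all $S$ of the spaces $W_1,\dots,W_S$. The count in (10) improves to $kS\le d-(S-1)$, contrary to our supposition. ∎

COROLLARY 1. *Suppose there are at least three states, each with at least three actions. Consider a policy improvement method whose stopping rule is an improvement test without common unknowns. If the method always stops, and its test passes only 1-optimal policies, then it uses at least $3S-1$ numbers in some case. In particular, no such method uses only two numbers per state.*

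**5. Another measure of size.** Without some regularity assumption, several real numbers could be packed into one by interleaving their digits. We now drop all regularity and count digits. We also let each state inspect all its actions and successors at once.

Fix a deterministic law of motion, and allow integer incomes of absolute value at most $2^n$. A *labeling* attaches a string of $\ell$ bits to each state. A *label test* imposes at each state an arbitrary condition on the named policy, the incomes of that state, and the labels of that state and its immediate successors. The test is *valid for* $F_k$ if every allowed problem has an accepted policy and labeling, and every accepted policy lies in $F_k$.

THEOREM 3. *Let $\beta=1$ and $2\le k<\infty$.*

(a) *Every deterministic law of motion has a label test valid for $F_k$ with $\ell=(k+1)n+O(1)$.*

(b) *For every integer $K\ge3$ there is a deterministic law of motion for which every label test valid for $F_k$ has $\ell\ge(k+1-1/K)n-O(1)$.*

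*The constants depend only on $k$ and the law of motion.*

PROOF. The coefficients of $v(h)$ of orders $-1,\dots,k-1$ are rational linear forms in the incomes, drawn from a finite list. Each can therefore be written with $n+O(1)$ bits. Using them as labels in the nested equations proves (a).

For (b), take *main* states $1,\dots,K$. For each ordered pair $(s,s')$ of these, including $s=s'$, let an action at $s$ begin a path of $k$ steps ending at $s'$. Each path has its own intermediate states, with one action each. Consider the parameters

$$u_s=xt^{-1}+\sum_{j=0}^{k-1}u_s^jt^j,\qquad s=1,\dots,K,$$

where $u_1^{k-1}=0$, and $x$ and the other coefficients are integers in $[0,B)$. Choose the incomes $r_1,\dots,r_k$ on the path from $s$ to $s'$ so that

$$\Psi(s,s')=\sum_{i=1}^kr_i(1+t)^{k-i}+u_{s'}-(1+t)^ku_s=O(t^k).\tag{11}$$

The poles cancel, and $1,1+t,\dots,(1+t)^{k-1}$ form a basis of the integer polynomials modulo $t^k$. So the $r_i$ are integers of size $O(B)$.

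Attach to each main state $s$ an *observer*, a new state with two actions. The first moves to $s$ with income zero. The second follows a private path of $k-1$ steps to a private absorbing state with income $x$. Choose integer incomes $r_i'$ of size $O(B)$ on this path so that

$$\sum_{i=1}^{k-1}r_i'(1+t)^{k-1-i}+xt^{-1}-(1+t)^{k-2}u_s=O(t^{k-1}).$$

The second action then has return $u_s/(1+t)+O(t^{k-1})$. Take $B=\lfloor2^n/C_0\rfloor$, with the constant $C_0$ large enough that all incomes are allowed. We may assume that $n$ is large.

If a policy visits the main states $s_0,s_1,\dots$, then for arbitrary path incomes its return satisfies

$$v_{s_0}-u_{s_0}=\sum_{i\ge0}(1+t)^{-k(i+1)}\Psi(s_i,s_{i+1}).\tag{12}$$

Under (11), every policy therefore has $v_s=u_s+O(t^{k-1})$ at the main states.

Suppose the problems with parameters $u$ and $u'$ have accepted labelings for the same policy $f$. We make two observations.

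*If the labels at the main state $s$ agree, then $u_s-u_s'=O(t^{k-1})$.* Exchange the observers of $s$, with their private states, incomes, and labels. All the conditions still hold. In the two resulting problems, the returns of the observer's actions differ by $\pm(u_s-u_s')/(1+t)+O(t^{k-1})$, with opposite signs. Since $f\in F_k$ in both, the assertion follows.

*If the labels at all main states agree, then $u=u'$.* By the first observation, $u'-u=pt^{k-1}$ for a vector $p$ with $p_1=0$. Suppose $p\ne0$, so that $p$ is not constant. Transplant a main state $s$ and its outgoing paths, with incomes and labels, from the problem for $u'$ into that for $u$. All the conditions still hold. In the new problem

$$\Psi(s,s')=(p_s-p_{s'})t^{k-1}+O(t^k),$$

while (11) holds for paths from the other main states. By (12), a policy has $t(v_{s_0}-u_{s_0})=k^{-1}\mu t^{k-1}+O(t^k)$. Here $\mu$ is the mean of the coefficient of $t^{k-1}$ in $\Psi$ around the cycle of main states that the policy reaches from $s_0$.

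If $p_s>\min p$, the cycle consisting of $s$ and a minimizer of $p$ has $\mu=(p_s-\min p)/2>0$. It can be reached from every main state. Since $f\in F_k$, every cycle of $f$ on the main states has at least this mean. Such a cycle must therefore contain $s$ and have at most two main states. Interchanging $u$ and $u'$ gives the same conclusion when $p_s<\max p$. Every $s$ satisfies one of these two inequalities. Thus a cycle with at most two main states contains all $K\ge3$ of them, which is impossible.

It remains to count. Fix an accepted policy and labeling for each parameter. For each $x$, some policy $f_x$ serves at least $B^{kK-1}/|F|$ of the parameters having that $x$. Some one policy $f$ equals $f_x$ for at least $B/|F|$ values of $x$.

For each such $x$, let $N_s(x)$ be the number of different labels at the main state $s$ among the parameters with that $x$ that are served by $f$. The two observations give

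$$\sum_xN_s(x)\le2^\ell,\qquad\prod_{s=1}^KN_s(x)\ge B^{kK-1}/|F|.$$

By the inequality of arithmetic and geometric means,

$$2^\ell\ge\sum_x\frac1K\sum_{s=1}^KN_s(x)\ge\frac{B}{|F|}\Big(\frac{B^{kK-1}}{|F|}\Big)^{1/K}\ge\frac{B^{k+1-1/K}}{|F|^2}.$$

Since $|F|$ does not depend on $n$, this proves (b). ∎

For $k=2$, the labels in part (a) are Veinott's $x$, $y$, and $z$. Part (b) shows that the factor 3 in their length cannot be replaced by any smaller constant.

**REFERENCES**

[1] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J., and KATZ, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

[2] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[3] BOONE, V. and TUYNMAN, A. (2025). Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476.

[4] DENARDO, E. V. (1970). Computing a bias-optimal policy in a discrete-time Markov decision problem. *Operations Res.* **18** 279–289.

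[5] FEARNLEY, J. (2010). Exponential lower bounds for policy iteration. arXiv:1003.3418.

[6] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes.* Wiley, New York.

[7] HURWICZ, L. (1977). On the dimensional requirements of informationally decentralized Pareto-satisfactory processes. In *Studies in Resource Allocation Processes* (K. J. Arrow and L. Hurwicz, eds.). Cambridge Univ. Press.

[8] KORMAN, A., KUTTEN, S., and PELEG, D. (2010). Proof labeling schemes. *Distributed Computing* **22** 215–233.

[9] LAMOND, B. F. and PUTERMAN, M. L. (1989). Generalized inverses in discrete time Markov decision processes. *SIAM J. Matrix Anal. Appl.* **10** 118–134.

[10] MILLER, B. L. and VEINOTT, A. F., JR. (1969). Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.* **40** 366–370.

[11] MOUNT, K. and REITER, S. (1974). The informational size of message spaces. *J. Econom. Theory* **8** 161–192.

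[12] PUTERMAN, M. L. (1994). *Markov Decision Processes.* Wiley, New York.

[13] SCHWEITZER, P. J. and FEDERGRUEN, A. (1978). The functional equations of undiscounted Markov renewal programming. *Math. Operations Res.* **3** 308–321.

[14] VAN DEN DRIES, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

[15] VEINOTT, A. F., JR. (1966). On finding optimal policies in discrete dynamic programming with no discounting. *Ann. Math. Statist.* **37** 1284–1294.

[16] VEINOTT, A. F., JR. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* **40** 1635–1660.
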